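# A SHORT PROOF OF CONVERGENCE OF THE ADAPTIVE MULTILEVEL CORRECTION METHOD FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gong, Xie and Yan showed that their adaptive multilevel correction method for control-constrained elliptic optimal control problems contracts a weighted sum of two successive quasi-errors, provided that the coarse mesh is fine enough. We give a short proof of a stronger statement: under the same proviso, and for every marking parameter, the quasi-error itself contracts in each step. The only result of adaptive finite element theory quoted in this proof is the residual upper bound for a linear equation. For a small marking parameter and an admissibly labelled initial mesh we also derive the optimal complexity bound. There, the original assumption that the error never drops too fast can be replaced by a smallness condition on the coarse mesh that depends on the rate.

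**Keywords:** optimal control, control constraints, adaptive finite element method, multilevel correction, contraction, optimal complexity

**Subject Classification:** 49J20, 65N12, 65N15, 65N30

## 1. Introduction

An adaptive finite element method for an optimal control problem normally solves a discrete optimization problem on every mesh. The multilevel correction method of Gong, Xie and Yan [9] avoids this. After each refinement it solves two linear boundary value problems, adds their solutions to a fixed coarse space, and optimizes over this small space only.

The convergence theory for linear equations goes back to Dörfler [7]. Optimal rates were obtained in [1, 14], and Cascón, Kreuzer, Nochetto and Siebert [5] proved contraction of the quasi-error, a weighted sum of the energy error and the estimator. Dai, Xu and Zhou [6] transferred these results to eigenvalue problems by a perturbation argument, and Gong and Yan [10] did so for optimal control.

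The correction method raises a further difficulty, because its iterates are not Galerkin solutions on the current mesh. In [9], as in the earlier work [17] on eigenvalues, the iterate is compared with such a Galerkin solution, and the contraction theorem of [5] is applied to the latter. The distance between the two depends on the preceding level. This leads to a three-term recursion and finally to the main result [9, Theorem 4.3], a contraction for a sum of two successive quasi-errors. The recent analysis of a corrected two-grid method in [12] also ends with a two-level contraction. The general theories of adaptivity with inexact solvers [2, 3, 8] concern algorithms with a stopping criterion. Their main theorems give R-linear convergence, with a constant in front of the geometric factor.

We show that the comparison on the current mesh is unnecessary. Our proof has three steps.

1. The right-hand sides of the state and adjoint equations are approximated in $L^2$ to higher order (Lemma 3.2).
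2. For a fixed right-hand side, marking with an *arbitrary* finite element function and then solving on the refined mesh contracts the quasi-error (Lemma 4.1).
3. The quasi-error of the linear problem is a seminorm in the pair (right-hand side, discrete function). One triangle inequality therefore joins the first two steps (Theorem 4.2).

If the coarse mesh is fine enough, this gives a one-step contraction, which contains [9, Theorems 4.2 and 4.3]. We use no result of [9] or [10], and we do not quote the linear contraction theorem.

The ingredients have known sources. Lemma 3.2 is Hinze's argument [11] combined with the Aubin–Nitsche technique, and a version for small coarse mesh size appears in [9, (3.15)]. Lemma 4.1 uses the estimator reduction and the orthogonality of [5]; applying them to inexact iterates is familiar from [8]. Freezing the right-hand side is the device of [6, 9, 10]. What we add is the arrangement: the upper bound is invoked only on the *new* mesh, where a Galerkin solution is available, so the preceding level never enters.

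Section 2 describes the problem and the estimator. Section 3 recalls the algorithm and proves the $L^2$ estimate. Section 4 proves convergence and then, under the additional hypotheses listed there, optimal complexity.

Throughout, $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded polygonal or polyhedral domain, and $(\cdot,\cdot)$ and $\|\cdot\|_0$ are the inner product and norm of $L^2(\Omega)$. Linear operators act on pairs of functions componentwise. The squared norm of a pair is the sum of the squared norms of its components.

## 2. The optimal control problem and its finite element approximation

Let $Lv=-\operatorname{div}(A\nabla v)+cv$, where $A\in W^{1,\infty}(\Omega)^{d\times d}$ is symmetric and uniformly positive definite and $0\le c\in L^\infty(\Omega)$. Put $a(v,w)=(A\nabla v,\nabla w)+(cv,w)$ and $\|v\|_a^2=a(v,v)$. Let $C_P$ be a constant with $\|v\|_0\le C_P\|v\|_a$ on $H_0^1(\Omega)$.

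For a closed subspace $W\subset H_0^1(\Omega)$ and $g\in L^2(\Omega)$, define $S_Wg\in W$ by
$$a(S_Wg,w)=(g,w)\qquad\forall w\in W,$$
and write $S$ if $W=H_0^1(\Omega)$. The operator $S_W$ is self-adjoint in $L^2(\Omega)$, and $S_Wg$ is the $a$-orthogonal projection of $Sg$ onto $W$. Hence
$$\max\{\|S_Wg\|_a,\ \|Sg-S_Wg\|_a\}\le\|Sg\|_a\le C_P\|g\|_0. \tag{2.1}$$

Let $\alpha>0$, $y_d\in L^2(\Omega)$ and $U_{ad}=\{v\in L^2(\Omega):u_a\le v\le u_b\}$ with constants $u_a<u_b$. The problem
$$\min_{v\in U_{ad}}\ \frac12\|S_Wv-y_d\|_0^2+\frac\alpha2\|v\|_0^2 \tag{2.2}$$
has a unique solution $u_W$. Together with the state $y_W$ and the adjoint state $p_W$, it is characterized by (see [13, 11])
$$y_W=S_Wu_W,\qquad p_W=S_W(y_W-y_d),\qquad(\alpha u_W+p_W,v-u_W)\ge0\quad\forall v\in U_{ad}. \tag{2.3}$$
For $W=H_0^1(\Omega)$ this is the continuous problem, and we drop the subscript. For finite-dimensional $W$ it is the variational discretization of [11]. We collect the unknowns and the right-hand sides in pairs,
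$$z_W=(y_W,p_W),\qquad f_W=(u_W,y_W-y_d),\qquad\text{so that}\qquad z_W=S_Wf_W,\quad z=Sf.$$

Let $\mathcal T_0$ be a conforming simplicial mesh of size $h_0$, and let $\mathcal T_1$ be a conforming refinement of it. Let $\mathbb T$ be the uniformly shape regular family of conforming meshes obtained from $\mathcal T_1$ by newest vertex bisection. We denote by $V_{\mathcal T}\subset H_0^1(\Omega)$ the continuous piecewise linear functions on $\mathcal T$, and set $S_{\mathcal T}=S_{V_{\mathcal T}}$. The constants $C_1,C_2,C_3$ below depend only on $\Omega$, $L$ and the shape regularity.

For $g\in L^2(\Omega)^2$, $v\in V_{\mathcal T}^2$ and $\mathcal U\subset\mathcal T$, the residual estimator is
$$\eta_{\mathcal T}^2(g,v,\mathcal U)=\sum_{T\in\mathcal U}\Big(h_T^2\|g-Lv\|_{0,T}^2+h_T\|[A\nabla v]\cdot n\|_{0,\partial T\cap\Omega}^2\Big),\qquad h_T=|T|^{1/d}. \tag{2.4}$$
We omit $\mathcal U$ when $\mathcal U=\mathcal T$. Other choices of the weights are discussed in Remark 4.4.

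**Lemma 2.1.** *The map $(g,v)\mapsto\eta_{\mathcal T}(g,v,\mathcal U)$ is a seminorm, and*
$$\eta_{\mathcal T}(g,v)\le C_1(\|g\|_0+\|v\|_a). \tag{2.5}$$
*If $\mathcal T'$ refines $\mathcal T$ and $v\in V_{\mathcal T}^2$, then the indicators of $(g,v)$ on the two meshes agree on $\mathcal T\cap\mathcal T'$, and*
$$\eta_{\mathcal T'}^2(g,v)\le\eta_{\mathcal T}^2(g,v)-(1-2^{-1/d})\,\eta_{\mathcal T}^2(g,v,\mathcal T\setminus\mathcal T'). \tag{2.6}$$

*Proof.* The residuals are linear in $(g,v)$, which gives the seminorm property. On each element $\nabla v$ is constant. Thus $\|Lv\|_{0,T}\le C\|v\|_{H^1(T)}$ and $h_T\|A\nabla v|_T\|_{0,\partial T}^2\le C\|\nabla v\|_{0,T}^2$. Neighbouring elements have comparable size, so summation gives (2.5).

Under refinement the residuals do not change, since $A\nabla v$ has no jumps inside an element of $\mathcal T$. The weights stay the same on unrefined elements and are multiplied by at most $2^{-1/d}$ on refined ones. This gives the remaining assertions. □

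We quote the classical residual upper bound for a linear equation [16].

**Lemma 2.2.** *For all $\mathcal T\in\mathbb T$ and $g\in L^2(\Omega)^2$,*
$$\|Sg-S_{\mathcal T}g\|_a\le C_2\,\eta_{\mathcal T}(g,S_{\mathcal T}g). \tag{2.7}$$

## 3. The adaptive multilevel correction method

Write $V_k=V_{\mathcal T_k}$ and $S_k=S_{V_k}$. The following is [9, Algorithms 3.1 and 3.6] in our notation.

**Algorithm 3.1.** *Choose $\theta\in(0,1)$ and set $W_1=V_1$. For $k=1,2,\dots$:*

1. *Solve (2.2) with $W=W_k$. Denote the resulting quantities by $u_k$, $z_k=(y_k,p_k)$ and $f_k=(u_k,y_k-y_d)$.*
2. *With $\eta_k(\mathcal U)=\eta_{\mathcal T_k}(f_k,z_k,\mathcal U)$ and $\eta_k=\eta_k(\mathcal T_k)$, choose $\mathcal M_k\subset\mathcal T_k$ of minimal cardinality such that $\eta_k^2(\mathcal M_k)\ge\theta\eta_k^2$.*
3. *Bisect each element of $\mathcal M_k$ a fixed number $b\ge1$ of times, and let $\mathcal T_{k+1}$ be the smallest conforming completion.*
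4. *Compute $(y_{k+1}^*,p_{k+1}^*)=S_{k+1}f_k$ and set $W_{k+1}=V_0+\operatorname{span}\{y_{k+1}^*,p_{k+1}^*\}$.*

We need only two properties of the correction spaces:
$$V_0\subset W_k\subset V_k,\qquad S_{W_{k+1}}f_k=S_{k+1}f_k. \tag{3.1}$$
The second holds because both components of the Galerkin solution $S_{k+1}f_k$ lie in the subspace $W_{k+1}$ of $V_{k+1}$.

The quality of the coarse space is measured by
$$\kappa=\sup_{\|g\|_0=1}\ \inf_{v\in V_0}\|Sg-v\|_a,$$
which is called $\gamma(h_0)$ in [9]. Since $S:L^2(\Omega)\to H_0^1(\Omega)$ is compact, $\kappa\to0$ as $h_0\to0$ within a shape regular family. We set $e_k=\|z-z_k\|_a$ and $\Lambda=\max\{1,\alpha^{-1}\}$.

**Lemma 3.2.** *For every $k\ge1$, without any restriction on $h_0$,*
$$\|f-f_k\|_0\le\Lambda\kappa\,e_k. \tag{3.2}$$

*Proof.* Put $W=W_k$, $\delta u=u-u_k$, $\delta y=y-y_k$ and $\chi=(\chi_1,\chi_2)=z-S_Wf$. By (2.3),
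$$\delta y=\chi_1+S_W\delta u,\qquad p-p_k=\chi_2+S_W\delta y.$$
Test the continuous variational inequality with $u_k$ and the discrete one with $u$, and add. As $S_W$ is self-adjoint,
$$\alpha\|\delta u\|_0^2\le-(p-p_k,\delta u)=-(\chi_2,\delta u)-(\delta y,\delta y-\chi_1).$$
Thus $\alpha\|\delta u\|_0^2+\|\delta y\|_0^2\le(\chi_1,\delta y)-(\chi_2,\delta u)$. Since $f-f_k=(\delta u,\delta y)$, the Cauchy–Schwarz inequality gives $\|f-f_k\|_0\le\Lambda\|\chi\|_0$.

Each $\chi_i$ is $a$-orthogonal to $W\supset V_0$. With $v$ the best approximation of $S\chi_i$ in $V_0$, we get
$$\|\chi_i\|_0^2=a(S\chi_i-v,\chi_i)\le\kappa\|\chi_i\|_0\|\chi_i\|_a.$$
Finally $\|\chi\|_a\le e_k$, because $S_Wf$ is the best approximation of $z$ in $W^2$. □

## 4. Convergence and complexity of the adaptive multilevel correction method

Define
$$q^2=1-(1-2^{-1/d})\theta,\qquad\gamma=\frac{1-q^2}{2C_1^2},\qquad\sigma=q^2+\gamma C_1^2=\frac{1+q^2}{2}<1.$$
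The quasi-errors of the control problem and of the linear problem are
$$E_k^2=e_k^2+\gamma\eta_k^2,\qquad\Phi_{\mathcal T}^2(g,v)=\|Sg-v\|_a^2+\gamma\eta_{\mathcal T}^2(g,v).$$
By Lemma 2.1, $\Phi_{\mathcal T}$ is a seminorm in $(g,v)$. In the next lemma, $v$ need not solve any equation.

**Lemma 4.1.** *Let $g\in L^2(\Omega)^2$ and $v\in V_{\mathcal T}^2$ be arbitrary. Let $\mathcal T'$ be a refinement of $\mathcal T$ with $\eta_{\mathcal T}^2(g,v,\mathcal T\setminus\mathcal T')\ge\theta\eta_{\mathcal T}^2(g,v)$. Then*
$$\Phi_{\mathcal T'}(g,S_{\mathcal T'}g)\le\xi\,\Phi_{\mathcal T}(g,v),\qquad\xi=\Big(1+\frac{(\sigma^{-1}-1)\gamma}{C_2^2+\gamma}\Big)^{-1/2}<1.$$

*Proof.* Put $w=S_{\mathcal T'}g$, $\eta=\eta_{\mathcal T}(g,v)$ and $\eta'=\eta_{\mathcal T'}(g,w)$. Lemma 2.1 gives $\eta'\le q\eta+C_1\|w-v\|_a$. By the Cauchy–Schwarz inequality,
$$\gamma\eta'^2\le\sigma\big(\gamma\eta^2+\|w-v\|_a^2\big).$$
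Since $Sg-w$ is $a$-orthogonal to $w-v\in V_{\mathcal T'}^2$, it follows that
$$\Phi_{\mathcal T}^2(g,v)=\|Sg-w\|_a^2+\|w-v\|_a^2+\gamma\eta^2\ \ge\ \Phi_{\mathcal T'}^2(g,w)+(\sigma^{-1}-1)\gamma\eta'^2.$$
To conclude, apply (2.7) on $\mathcal T'$, which gives $\eta'^2\ge\Phi_{\mathcal T'}^2(g,w)/(C_2^2+\gamma)$. □

**Theorem 4.2.** *Let $\theta\in(0,1)$, and let the coarse mesh be so fine that*
$$\mu:=(1+3C_P)\Lambda\kappa\le\frac{1-\xi}{4}. \tag{4.1}$$
*Then the iterates of Algorithm 3.1 satisfy*
$$E_{k+1}\le\beta E_k\quad\text{for all }k\ge1,\qquad\beta=\frac{1+3\xi}{3+\xi}<1. \tag{4.2}$$
*The constants $\gamma$ and $\beta$ depend only on $\theta$, $\Omega$, $L$ and the shape regularity.*

*Proof.* Write $\Phi_k=\Phi_{\mathcal T_k}$ and $g=f_{k+1}-f_k$. By (3.1),
$$(f_{k+1},z_{k+1})=(f_k,S_{k+1}f_k)+(g,S_{W_{k+1}}g).$$
Apply the seminorm $\Phi_{k+1}$. The first summand is estimated by Lemma 4.1 with $v=z_k$. The second is estimated by (2.1), (2.5) and $\gamma C_1^2\le1$. We obtain
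$$\Phi_{k+1}(f_{k+1},z_{k+1})\le\xi\,\Phi_k(f_k,z_k)+(1+2C_P)\|f_{k+1}-f_k\|_0.$$
The quantities $E_j$ and $\Phi_j(f_j,z_j)$ differ only in that $Sf$ is replaced by $Sf_j$. Hence $|E_j-\Phi_j(f_j,z_j)|\le C_P\|f-f_j\|_0$. Using this for $j=k,k+1$, and then Lemma 3.2, we find
$$E_{k+1}\le\xi E_k+(1+3C_P)\big(\|f-f_k\|_0+\|f-f_{k+1}\|_0\big)\le\xi E_k+\mu(E_k+E_{k+1}).$$
Therefore $E_{k+1}\le\frac{\xi+\mu}{1-\mu}E_k\le\beta E_k$. □

The main theorem of [9] follows at once.

**Corollary 4.3** ([9, Theorem 4.3]). *Assume (4.1), and set $\varrho=1$ and $\bar\beta=(1+\beta)/2<1$. Then $E_2^2\le\bar\beta^2E_1^2$, and for all $k\ge2$,*
$$E_{k+1}^2+\varrho^2\kappa^2E_k^2\le\bar\beta^2\big(E_k^2+\varrho^2\kappa^2E_{k-1}^2\big),\qquad E_k^2+\varrho^2\kappa^2E_{k-1}^2\le\bar\beta^{2(k-1)}E_1^2.$$
*Moreover, $\|u-u_k\|_0\le\Lambda\kappa\beta^{k-1}E_1$ for all $k\ge1$.*

*Proof.* The first two inequalities are immediate from (4.2). By (4.1), $\kappa\le(1-\xi)/4\le(1-\beta)/2$. Hence $E_k^2+\kappa^2E_{k-1}^2\le(\beta+\kappa)^2E_{k-1}^2\le\bar\beta^2E_{k-1}^2$, and (4.2) gives the third. The bound for the control follows from (3.2). □

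**Remark 4.4.** The jump weight is written $h_E$ in [9]. We have used the weights of [5], on whose contraction theorem the proof in [9] rests. All our arguments also hold with the diameters of elements and faces as weights, if refinement shrinks these by a fixed factor on marked elements. Only the constants change. Without that property, marking with diameter weights still implies the marking condition for (2.4) with a fixed multiple of $\theta$, since the indicators are equivalent element by element. Minimality of $\mathcal M_k$ has not been used so far. Theorem 4.2 and Corollary 4.3 therefore cover that variant too, with $E_k$ defined through (2.4).

This completes the convergence analysis. We turn to the complexity bound [9, Theorem 4.4], whose proof is deferred there to the technique of [10]. That technique needs a small marking parameter, an admissible labelling of the initial mesh and membership in an approximation class. These hypotheses are left implicit in [9, Theorem 4.4], and we state them explicitly.

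From now on, let $\mathcal T_1$ satisfy the labelling condition of [15, Section 4]. Put $\operatorname{osc}^2(g,\mathcal T)=\sum_{T\in\mathcal T}h_T^2\|g-g_T\|_{0,T}^2$, where $g_T$ is the mean of $g$ on $T$. We quote four standard facts about linear equations and bisection.

**(F1)** If $\mathcal T'$ refines $\mathcal T$, then $\|S_{\mathcal T'}g-S_{\mathcal T}g\|_a\le C_2\,\eta_{\mathcal T}(g,S_{\mathcal T}g,\mathcal T\setminus\mathcal T')$ [5, Lemma 3.6]. We take $C_2$ large enough for both this bound and (2.7).

**(F2)** For every $v\in V_{\mathcal T}^2$, $\eta_{\mathcal T}(g,v)\le C_3\big(\|Sg-v\|_a+\operatorname{osc}(g-Lv,\mathcal T)\big)$. This is the bubble function estimate [16], which does not use Galerkin orthogonality. No face oscillation occurs, because on each face the jump is a constant times the uniformly positive and bounded function $n\cdot An$.

**(F3)** Any $\mathcal T,\widetilde{\mathcal T}\in\mathbb T$ have a common refinement in $\mathbb T$ with at most $\#\mathcal T+\#\widetilde{\mathcal T}-\#\mathcal T_1$ elements [5, Lemma 3.7].

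**(F4)** $\#\mathcal T_k-\#\mathcal T_1\le C_4\sum_{j=1}^{k-1}\#\mathcal M_j$, where $C_4$ depends on $\mathcal T_1$ and $b$ ([1, 15]; see [5, Lemma 2.3]).

Let $P_{U_{ad}}$ be the $L^2$ projection onto $U_{ad}$, and put $F(v_1,v_2)=(P_{U_{ad}}(-v_2/\alpha),\,v_1-y_d)$. Then $F$ is $\Lambda$-Lipschitz in $L^2(\Omega)^2$, and $f=F(z)$ by (2.3). We write $(y,p,y_d)\in\mathcal A^s$ if there is $M>0$ such that, for every $\varepsilon>0$, some $\mathcal T_\varepsilon\in\mathbb T$ and $v\in V_{\mathcal T_\varepsilon}^2$ satisfy
$$\#\mathcal T_\varepsilon-\#\mathcal T_1\le(M/\varepsilon)^{1/s},\qquad\|z-v\|_a+\operatorname{osc}(F(v)-Lv,\mathcal T_\varepsilon)\le\varepsilon. \tag{4.3}$$
This is the class of [9], with the control attached to $v$ given by the projection formula.

**Theorem 4.5.** *Let $\mathcal T_1$ be labelled as above, let $\theta<\theta_*:=(1+C_1^2C_2^2)^{-1}$, and let $(y,p,y_d)\in\mathcal A^s$ with $s>0$. Let $\kappa$ be sufficiently small, depending only on $\theta$, $\alpha$, $\Omega$, $L$ and the shape regularity. Assume in addition one of the following:*

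*(a) $\kappa e_{k-1}^2\le e_k^2$ for all $k\ge2$ (this is assumption (4.27) of [9]);*

*(b) $\kappa\le(1+B)^{-2s}$, where $B=C_4/(1-\beta^{1/s})$.*

*Then there is a constant $C$ such that, for all $n\ge2$,*
$$e_n^2+\gamma\operatorname{osc}^2(f_n-Lz_n,\mathcal T_n)\le E_n^2\le C(\#\mathcal T_n-\#\mathcal T_1)^{-2s}.$$
*Besides the quantities just listed, $C$ depends only on $s$, $M$, $C_4$ and, in case (b), on $E_1$ and $\#\mathcal T_1$.*

*Proof.* The first inequality is clear. For the second, assume (4.1) and $E_n>0$, so that $E_k>0$ for all $k\le n$. The constants hidden in $\lesssim$ depend only on $\theta$, $\alpha$, $\Omega$, $L$ and the shape regularity. Steps 1 and 2 adapt the comparison argument of [14, 5], in the form given in [4].

*Step 1: a comparison set.* Fix $k\le n$ and $\varepsilon>0$, and take $\mathcal T_\varepsilon$ and $v$ from (4.3). Let $\mathcal T'$ be the common refinement of $\mathcal T_k$ and $\mathcal T_\varepsilon$ given by (F3), and put $\mathcal R=\mathcal T_k\setminus\mathcal T'$. Then
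$$\#\mathcal R\le\#\mathcal T'-\#\mathcal T_k\le(M/\varepsilon)^{1/s}.$$
Set $w=S_kf$ and $w'=S_{\mathcal T'}f$. We have $\|w'-v\|_a\le\|z-v\|_a\le\varepsilon$ and $\|f-F(v)\|_0\lesssim\varepsilon$. Lemma 2.1 and (F2) therefore give
$$\eta_{\mathcal T'}(f,w')\le\eta_{\mathcal T_\varepsilon}(f,v)+C_1\varepsilon\lesssim\varepsilon.$$
On the unrefined elements, Lemma 2.1 and (F1) yield
$$\eta_{\mathcal T_k}(f,w,\mathcal T_k\setminus\mathcal R)\le\eta_{\mathcal T'}(f,w')+C_1C_2\,\eta_{\mathcal T_k}(f,w,\mathcal R).$$
Replacing $(f,w)$ by $(f_k,z_k)$ changes each $\eta_{\mathcal T_k}$ term by at most $C_1\delta_k$, where $\delta_k=\|f-f_k\|_0+\|w-z_k\|_a$. Since $\eta_k^2=\eta_k^2(\mathcal R)+\eta_k^2(\mathcal T_k\setminus\mathcal R)$, we obtain
$$\eta_k\le\theta_*^{-1/2}\eta_k(\mathcal R)+C_5(\varepsilon+\delta_k),\qquad C_5\lesssim1. \tag{4.4}$$

*Step 2: regular levels.* Call $k$ regular if $k=1$ or $\kappa e_{k-1}^2\le E_k^2$. For $k=1$ we have $w-z_1=S_1(f-f_1)$. For $k\ge2$, (3.1) gives
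$$w-z_k=S_k(f-f_{k-1})+S_{W_k}(f_{k-1}-f_k).$$
By (2.1) and (3.2), $\delta_k\lesssim\sqrt\kappa\,E_k$ on every regular level. By (2.7) and (2.5), $E_k\lesssim\eta_k+\delta_k$. For small $\kappa$ it follows that $E_k\lesssim\eta_k$ and $\delta_k\lesssim\sqrt\kappa\,\eta_k$.

Put $\tau=1-\sqrt{\theta/\theta_*}>0$ and $\varepsilon=\tau\eta_k/(2C_5)$. For small $\kappa$ we have $\delta_k\le\varepsilon$, and (4.4) gives $\eta_k^2(\mathcal R)\ge\theta\eta_k^2$. By minimality, $\#\mathcal M_k\le\#\mathcal R$. Hence on every regular level
$$\#\mathcal M_k\le KE_k^{-1/s},\qquad\text{with }K^s\lesssim M. \tag{4.5}$$

*Step 3: summation.* If $k\ge2$ and $\#\mathcal M_j\le KE_j^{-1/s}$ for all $j<k$, then (F4), (4.2) and the geometric series give
$$\#\mathcal T_k-\#\mathcal T_1\le BKE_{k-1}^{-1/s}. \tag{4.6}$$
In case (a) every level is regular, so (4.6) holds for $k=n$.

In case (b), enlarge $K$ so that $K\ge\#\mathcal T_1\,E_1^{1/s}$. We show by induction that $\#\mathcal M_k\le KE_k^{-1/s}$ on all levels. Only a level $k$ that is not regular needs an argument. There $E_k<\sqrt\kappa\,E_{k-1}$, so (4.6) gives
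$$\#\mathcal M_k\le\#\mathcal T_k\le(1+B)KE_{k-1}^{-1/s}\le(1+B)\kappa^{1/(2s)}KE_k^{-1/s}\le KE_k^{-1/s}.$$
Thus (4.6) holds for $k=n$ in this case too. In both cases, $E_n\le E_{n-1}\le(BK)^s(\#\mathcal T_n-\#\mathcal T_1)^{-s}$. □

**Remark 4.6.** Condition (a) involves the unknown errors on all levels, whereas (b) does not refer to the iterates. By Lemma 3.2, the rate in Theorem 4.5 also holds for $\|u-u_n\|_0$. As in [9], we do not claim that this rate is optimal for the control.
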